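# Minimax Analysis of Procrustes and Fréchet Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many examples are needed to estimate the Procrustes distance between two representations of the same data, and the Fréchet distance that underlies the FID score. For arbitrary distributions on the unit ball of $\mathbb R^d$, and any sample size $n$ that is at most polynomial in $d$, the minimax error for both squared distances is of order $\min\{1,\sqrt{d/(n\ln d)}\}$. Order $d/\ln d$ examples are therefore necessary and sufficient for a small constant error, although the plug-in estimates can be entirely wrong at this sample size. The main technique is to express each distance through logarithmic determinants of distribution dependent Gaussian prior precisions whose scale is a complex number. The resulting estimators run in polynomial time and also satisfy bounds that do not involve the dimension.

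## 1. Introduction

Many questions in machine learning ask how close two high-dimensional representations are. The activations of two networks on a common input form two views of that input, and the Procrustes distance measures how much the views disagree after the best rigid alignment (Williams et al., 2021). Generative models are ranked by the Fréchet distance between the features of real and generated examples (Heusel et al., 2017). In both cases the dimension $d$ is often in the thousands, and it can be comparable to the number of examples $n$.

Both distances are usually estimated by substituting sample covariances into their formulas. These plug-in estimates are strongly biased unless $n$ is much larger than $d$. It has remained open whether this is a defect of the estimator or a property of the problem. To our knowledge, no estimator of either distance was known to be consistent over all bounded distributions even when $n=d$. We show that consistency is possible exactly when $n$ grows faster than $d/\ln d$, and we find the minimax rate.

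The closest earlier study of the Procrustes distance is by Pospisil et al. (2024). For bounded representations they proved upper and lower bounds for the plug-in estimator. They also proposed a moment estimator with an adjustable bias, without determining the minimax sample complexity. For the Fréchet distance, Bińkowski et al. (2018) showed that no unbiased estimator exists, and Chong and Forsyth (2020) reduced the bias by linear extrapolation in $1/n$. Tiomoko and Couillet (2019) gave a consistent random matrix estimator for linear images of independent coordinates, with $n$ proportional to $d$ and larger than $d$.

Sharp results are available for distributions on coordinate vectors. There the two problems become estimation of the $\ell_1$ distance and of the Hellinger distance between discrete distributions, for which order $d/\ln d$ examples are necessary and sufficient (Valiant and Valiant, 2011; Han et al., 2016; Jiao et al., 2018). Those estimators treat each symbol separately, so they need a known basis that diagonalizes all the matrices involved. Kong and Valiant (2017) estimate the eigenvalues of a single covariance matrix from a sublinear sample, assuming independent underlying coordinates. Koltchinskii (2024) estimates smooth trace functionals of a single Gaussian covariance. Covariance eigenvalues, however, determine neither of our two distances.

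Our starting point is the PAC-Bayes analysis of multi-view learning by Sun, Shawe-Taylor and Mao (2014). They encode view agreement through the vector $\tilde x=(x_1,-x_2)$ and use a Gaussian prior with precision $I+\mathbb E[\tilde x\tilde x^\top]/\sigma^2$. As in Catoni (2007), this prior is unknown to the learner. Their key step is to control its logarithmic determinant by empirical quantities, which they do from one side by concavity. We use the same sign reversal and the same precisions, but we need to remove the bias of the empirical logarithmic determinant almost completely.

Two new ingredients make this possible. First, each distance is recovered from an integral of logarithmic determinants of matrices whose Hermitian parts are such precisions. This remains true for a complex scale, and it allows analytic continuation from a coarse scale to a finer one. Second, at the coarse scale the unknown prior whitens the sampling error, so the bias is nearly a polynomial in $1/n$. We cancel that polynomial by combining several sample sizes. This last device is the generalized jackknife, studied by Jiao and Han (2020) and Koltchinskii (2024). We use it with an order that grows like $\ln n$.

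Specifically, we give one upper bound for each distance, in a form that does not depend on $d$, and then a common lower bound. The upper bounds are the main contribution. The rate in the lower bound is the one known for discrete distributions, and we include a short proof suited to the present model. All rates concern squared distances, which is how FID is reported.

Section 2 defines the problem and reduces it to second moment matrices. Section 3 introduces the logarithmic determinants. Sections 4 and 5 contain the upper and lower bounds, Section 6 describes the computation, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Two-view Distances and Reduction to Second Moments

Let $(x_1,x_2)$ be a random pair in $\mathbb R^d\times\mathbb R^d$ with $\|x_1\|,\|x_2\|\le1$. Nothing else is assumed about its distribution, and we observe $n$ independent copies. Write $\mu_1,\mu_2$ for the means, $\Sigma_1,\Sigma_2$ for the covariances and $\Sigma_{12}$ for the cross-covariance. The operator norm is $\|\cdot\|$ and the nuclear norm is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, and subscripts indicate any further dependence.

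The squared Procrustes and Fréchet distances are
$$
\mathcal P=\min_{Q^\top Q=I,\ z\in\mathbb R^d}\mathbb E\|x_1-Qx_2-z\|^2=\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2\|\Sigma_{12}\|_*,
$$
$$
\mathcal F=\|\mu_1-\mu_2\|^2+\beta(\Sigma_1,\Sigma_2)^2,\qquad
\beta(A,B)^2=\operatorname{tr}(A+B)-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.
$$
Both lie in $[0,4]$. Since $\mathcal F$ depends only on the marginals, two independent samples are covered by pairing them. The function $\beta$ is a metric on positive semidefinite matrices (Bhatia et al., 2019). For commuting matrices,
$$
\beta(A,B)^2=\operatorname{tr}(A^{1/2}-B^{1/2})^2\le\|A-B\|_* . \tag{1}
$$

Two examples show the difficulty. Let $x_1$ and $x_2$ be independent uniformly chosen coordinate vectors. Then $\mathcal F=0$ and $\mathcal P\to2$ as $d\to\infty$. If $n\to\infty$ with $n=o(d)$, almost all observed vectors are distinct, so the plug-in estimates tend to $2$ and $0$, respectively.

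Next let $\Sigma_1=\Sigma_2=\operatorname{diag}(2,4,3)/9$. The choices $\Sigma_{12}=\operatorname{diag}(2,2,1)/9$ and $\Sigma_{12}=\operatorname{diag}(0,0,3)/9$ give the same marginal and joint spectra, but different values of $\mathcal P$. Likewise, rotating one view preserves all these spectra and can change $\mathcal F$.

We first remove the means. Group the examples into $m=\lfloor n/2\rfloor$ pairs, and from each pair form $u_1=(x_1-x_1')/2$ and $u_2=(x_2-x_2')/2$. We treat two cases in parallel.

* **Case P.** Put $a=(u_1,u_2)/\sqrt2$ and $b=(u_1,-u_2)/\sqrt2$.
* **Case F.** Put $a=u_1$ and $b=u_2$.

This gives $m$ independent copies $(a_i,b_i)$ of a pair of vectors in the unit ball of $\mathbb R^D$, where $D=2d$ or $D=d$. Let $A=\mathbb E aa^\top$ and $B=\mathbb E bb^\top$, and define
$$
\Phi=\|A-B\|_*\quad\text{(case P)},\qquad \Phi=2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}\quad\text{(case F)}.
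$$
In case P we have $A+B=(\Sigma_1\oplus\Sigma_2)/2$, while $A-B$ has zero diagonal blocks and off-diagonal block $\Sigma_{12}/2$. In case F we have $A=\Sigma_1/2$ and $B=\Sigma_2/2$. Hence, in the respective cases,
$$
\mathcal P=2\operatorname{tr}(A+B)-2\Phi,\qquad \mathcal F=\|\mu_1-\mu_2\|^2+2\operatorname{tr}(A+B)-2\Phi . \tag{2}
$$
Only $\Phi$ is hard to estimate. We will use the following symmetric form of the Herglotz–Nevanlinna representation.

**Theorem 1 (Positive real functions; Cauer, 1932).** *Let $f$ be holomorphic on $\operatorname{Re}s>0$, real for real $s$, and such that $\operatorname{Re}f\ge0$. There are $\alpha\ge0$ and a positive measure $\nu$ on $[0,\infty)$, with $\int(1+v^2)^{-1}d\nu<\infty$, such that*
$$
f(s)=\alpha s+\int\frac{s}{s^2+v^2}\,d\nu(v).
$$

Since $|s^2+v^2|\ge|s|\operatorname{Re}(s+v^2/s)=(|s|^2+v^2)\operatorname{Re}s/|s|$, we have
$$
\Big|\frac{s}{s^2+v^2}\Big|\le\frac1{\operatorname{Re}s},\qquad |f(s)|\le\frac{|s|}{\operatorname{Re}s}\,f(|s|). \tag{3}
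$$

## 3. Logarithmic Determinants with a Complex Scale

In this section $A$ and $B$ are arbitrary real positive semidefinite matrices of trace at most one. The results therefore apply to empirical second moments as well.

After multiplication by its scale, a precision $I+B/\sigma^2$ becomes $\sigma I+B/\sigma$. We couple two such matrices. For $\operatorname{Re}s>0$ and real $t$, define $Z=Z(s,t;A,B)$ by
$$
Z=sI+\frac{A}{s-it}+\frac{B}{s+it}\quad\text{(case P)},\qquad
Z=\begin{pmatrix}sI+A/s&tI\\-tI&sI+B/s\end{pmatrix}\quad\text{(case F)}.
$$
Both matrices have the form $Z=sI+tJ+A'/s_1+B'/s_2$.

* In case P, $J=0$, $A'=A$, $B'=B$, $s_1=s-it$ and $s_2=s+it$.
* In case F, $J$ is real, skew-symmetric and orthogonal, $A'=A\oplus0$, $B'=0\oplus B$ and $s_1=s_2=s$.

The Hermitian part of $Z$ is
$$
G=\frac{Z+Z^*}2=(\operatorname{Re}s)\Big(I+\frac{A'}{|s_1|^2}+\frac{B'}{|s_2|^2}\Big),
$$
which is a multiple of a distribution dependent prior precision. The matrix $G^{-1/2}ZG^{-1/2}$ is the identity plus a skew-Hermitian matrix, so
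$$
\|G^{1/2}Z^{-1}G^{1/2}\|\le1,\qquad \|Z^{-1}\|\le1/\operatorname{Re}s. \tag{4}
$$

Matrices with positive definite Hermitian part form a convex set, and their eigenvalues lie in the right half-plane. On this set let $\ln\det$ be the sum of the principal logarithms of the eigenvalues. It is holomorphic, with differential $\operatorname{tr}(Z^{-1}dZ)$. Define
$$
\ell(s,t)=\ln\det Z(s,t;A,B)-\ln\det Z(s,t;0,0),\qquad
\Psi(s)=\frac1\pi\int_0^\infty\big[\ell(s,t)+\ell(s,-t)\big]dt . \tag{5}
$$

To see that the integral converges, write
$$
\ell(s,t)=\int_0^1\operatorname{tr}\big[Z(s,t;\theta A,\theta B)^{-1}(A'/s_1+B'/s_2)\big]d\theta .
$$
In both cases the matrix in brackets equals $N/t+O(t^{-2})$ as $|t|\to\infty$, with $N$ independent of $t$ and $\theta$. The error is uniform in $A,B,\theta$ and locally uniform in $s$. The odd term cancels in (5), so $\Psi$ is holomorphic on $\operatorname{Re}s>0$. It is real for real $s$.

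We will repeatedly use the integral
$$
\int_0^\infty\ln(1+w^2/t^2)\,dt=\pi w\qquad(\operatorname{Re}w>0). \tag{6}
$$
The next theorem shows that $s\Psi(s)$ is a regularized version of $\Phi$.

**Theorem 2.** *Let $\lambda_j$ be the eigenvalues of $A'+B'$, and put*
$$
\epsilon(s)=\sum_j\min\{\lambda_j,\,2s\sqrt{\lambda_j}\}\quad\text{(case P)},\qquad
\epsilon(s)=17\Big(\sum_j\min\{\lambda_j,\,s^2\}\Big)^{1/2}\quad\text{(case F)}.
$$
*For real $s>0$ we have $s\Psi(s)\le\min\{4,\ \Phi+\epsilon(s)\}$. Moreover $s\Psi(s)\to\Phi$ as $s\downarrow0$.*

**Proof.** In case P, we have $Z/s=I+X+iY$, where
$$
X=\frac{A+B}{s^2+t^2},\qquad Y=\frac{t(A-B)}{s(s^2+t^2)} .
$$
With $Y_0=(I+X)^{-1/2}Y(I+X)^{-1/2}$, it follows that
$$
\ell(s,t)+\ell(s,-t)=2\ln\det(I+X)+\ln\det(I+Y_0^2)\ge0 .
$$
The ordered singular values of $Y_0$ are at most those of $Y$, and hence at most those of $(A-B)/(st)$. By (6),
$$
s\Psi(s)\le2s\sum_j\Big(\sqrt{s^2+\lambda_j}-s\Big)+\|A-B\|_*\le\epsilon(s)+\Phi\le4 .
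$$
Now substitute $t=u/s$. For fixed $u>0$, we have $X\to0$ and $Y_0\to(A-B)/u$ as $s\downarrow0$. Fatou's lemma and (6) give $\liminf s\Psi(s)\ge\Phi$. Since $\epsilon(s)\to0$, the limit is $\Phi$.

In case F, let $\gamma_j^2$, with $\gamma_j>0$, be the eigenvalues of $(sI+A/s)(sI+B/s)$. Then $\det Z=\prod_j(\gamma_j^2+t^2)$, and (6) gives
$$
s\Psi(s)=2s\sum_j(\gamma_j-s)=\operatorname{tr}(A+B)-\beta_s^2,\qquad \beta_s=\beta(A+s^2I,B+s^2I).
$$
This is at most $2$ and tends to $\Phi$.

Put $L=\sum_j\min\{\lambda_j,s^2\}$. Obtain $A^\circ$ and $B^\circ$ from $A$ and $B$ by setting to zero all eigenvalues at most $s^2$. Let $\Pi$ be the orthogonal projection onto the sum of their ranges, so that $s^2\operatorname{rank}\Pi\le L$. By (1), each of
$$
\beta(A,A^\circ),\qquad \beta(A^\circ,A^\circ+s^2\Pi),\qquad \beta(A^\circ+s^2I,A+s^2I)
$$
is at most $\sqrt L$, and the same holds for $B$. A common diagonal block does not affect $\beta$, so
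$$
\beta(A^\circ+s^2\Pi,B^\circ+s^2\Pi)=\beta(A^\circ+s^2I,B^\circ+s^2I).
$$
The triangle inequality now gives $\beta_0-\beta_s\le6\sqrt L$. As $\beta_0\le\sqrt2$, we conclude that
$$
s\Psi(s)-\Phi=\beta_0^2-\beta_s^2\le2\beta_0(\beta_0-\beta_s)\le17\sqrt L. \qquad\blacksquare
$$

Although $A$ and $B$ need not commute, the dependence on $s$ is described by a single positive measure on the half-line.

**Theorem 3.** *There is a positive measure $\nu$ on $[0,\infty)$, of total mass at most $4$, such that*
$$
\Psi(s)=\int\frac{s}{s^2+v^2}\,d\nu(v)\qquad\text{and}\qquad \nu(\{0\})=\Phi .
$$

**Proof.** Fix $s$ with $\operatorname{Re}s>0$. We have $e^{\ell(s,t)}=p(t)/(s^2+t^2)^D$, where in the two cases $p(t)$ is
$$
\det\big((s^2+t^2)I+A+B+it(A-B)/s\big)\qquad\text{or}\qquad\det\big(t^2I+(sI+A/s)(sI+B/s)\big).
$$
Thus $p$ is a monic polynomial of degree $2D$.

Let $t$ be complex with $|\operatorname{Im}t|<\operatorname{Re}s$. Then $Z$ still has a positive definite Hermitian part. In case P this holds because $\operatorname{Re}(s\pm it)>0$. In case F it holds because the Hermitian part of $tJ$ has norm $|\operatorname{Im}t|$. Hence all the roots $z_j$ of $p$ satisfy $|\operatorname{Im}z_j|\ge\operatorname{Re}s$.

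Taking real parts in (6) gives $\int_0^\infty\ln(|t-z||t+z|/t^2)\,dt=\pi|\operatorname{Im}z|$ for nonreal $z$. Therefore
$$
\operatorname{Re}\Psi(s)=\sum_{j=1}^{2D}|\operatorname{Im}z_j|-2D\operatorname{Re}s\ge0,
$$
and Theorem 1 applies. Letting $s\to\infty$ in the inequality $s\Psi(s)\le4$ shows that $\alpha=0$ and that $\nu$ has mass at most $4$. Letting $s\downarrow0$ identifies the atom at zero. $\blacksquare$

## 4. Procrustes and Fréchet Distance Bounds

Fix $\delta\in(0,1/2)$, and set
$$
q=2\lceil\ln m\rceil,\qquad \zeta=8e\sqrt{q/m},\qquad k=\Big\lfloor\frac\delta4\ln m\Big\rfloor,\qquad \kappa=2e^{40/\delta}\zeta,\qquad \sigma=\frac{4\kappa}k . \tag{7}
$$
We assume that $k\ge4$ and $\kappa\le1$. This fails only when $m$ is below a constant depending on $\delta$, and then our estimators of $\mathcal P$ and $\mathcal F$ output zero.

The coarse scale $\kappa$ is of order $\sqrt{\ln n/n}$. This is where empirical precisions concentrate. The fine scale $\sigma$ is of order $1/\sqrt{n\ln n}$.

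We pass from the coarse scale to the fine one with a band-limited kernel. Fourier approximation of nonsmooth functionals goes back to Lepski et al. (1999). Define
$$
K(s)=\Big(\frac{\sinh(s/\sigma)}{s/\sigma}\Big)^4,\qquad S(A,B)=\frac1\pi\int_{\mathbb R}K(\kappa+iy)\,\Psi(\kappa+iy)\,dy . \tag{8}
$$
On the line of integration,
$$
|K(s)|\le e^{4\kappa/\sigma}(\sigma/|s|)^4\le e^k(\kappa/|s|)^4 . \tag{9}
$$

The function $K(s)s/(s^2+v^2)$ is odd. Its integral upward along $\operatorname{Re}s=\kappa$ is therefore half of its integral around the strip $|\operatorname{Re}s|\le\kappa$. Its residues in that strip sum to $K(iv)$. Theorem 3, (3) and Fubini's theorem give
$$
S(A,B)=\int\Big(\frac{\sin(v/\sigma)}{v/\sigma}\Big)^4d\nu(v).
$$
The integrand equals $1$ at zero and lies between $0$ and $2\sigma^2/(\sigma^2+v^2)$. By Theorem 2,
$$
0\le S(A,B)-\Phi\le2\big(\sigma\Psi(\sigma)-\Phi\big)\le2\epsilon(\sigma). \tag{10}
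$$

It remains to estimate $S(A,B)$. Let $\hat A_r$ and $\hat B_r$ be the empirical second moments of the first $r$ pairs $(a_i,b_i)$, and let $\hat\ell_r$ and $\hat\Psi_r$ be the corresponding versions of (5). For $j=0,\dots,k$, put
$$
r_j=(k+j)\Big\lfloor\frac m{2k}\Big\rfloor,\qquad c_j=\frac{(-1)^{k-j}(k+j)^k}{j!\,(k-j)!} .
$$
Then $m/4\le r_j\le m$. The $c_j$ are the Lagrange weights for evaluation at zero from the nodes $1/r_j$, so
$$
\sum_jc_j=1,\qquad \sum_jc_jr_j^{-l}=0\quad(1\le l\le k),\qquad \sum_j|c_j|\le\frac{(4k)^k}{k!}\le(4e)^k . \tag{11}
$$
Our estimator of $\Phi$ is
$$
\hat\Phi=\sum_{j=0}^kc_j\,S(\hat A_{r_j},\hat B_{r_j}). \tag{12}
$$

The following two inequalities control its bias and variance. They are proved in Appendices A and B.

**Theorem 4 (Bias).** *If $\operatorname{Re}s=\kappa$, then*
$$
\Big|\sum_jc_j\,\mathbb E\hat\Psi_{r_j}(s)-\Psi(s)\Big|\le C(4e)^k\kappa^{-7}(2\zeta/\kappa)^{k-1}.
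$$

**Theorem 5 (Variance).** *If $\operatorname{Re}s=\kappa$ and $m/4\le r\le m$, then*
$$
\mathbb E\big|\hat\Psi_r(s)-\mathbb E\hat\Psi_r(s)\big|^2\le C(|s|/\kappa)^2\ln m .
$$

Define $\hat{\mathcal P}$ and $\hat{\mathcal F}$ by substituting $\hat\Phi$, $\operatorname{tr}(\hat A_m+\hat B_m)$ and the sample means into (2). In both cases $A'+B'=(\Sigma_1\oplus\Sigma_2)/2$. Let $\lambda_1,\dots,\lambda_{2d}$ be the eigenvalues of this matrix, which sum to at most one. We obtain the two main bounds, whose proof is in Appendix C.

**Theorem 6 (Procrustes distance bound).** *For every $\delta\in(0,1/2)$, every $n\ge2$ and every distribution of pairs in the unit ball,*
$$
\big(\mathbb E(\hat{\mathcal P}-\mathcal P)^2\big)^{1/2}\le C_\delta\bigg(\sum_j\min\Big\{\lambda_j,\sqrt{\frac{\lambda_j}{n\ln n}}\Big\}+n^{\delta-1/2}\bigg).
$$

**Theorem 7 (Fréchet distance bound).** *Under the same conditions,*
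$$
\big(\mathbb E(\hat{\mathcal F}-\mathcal F)^2\big)^{1/2}\le C_\delta\bigg(\Big(\sum_j\min\Big\{\lambda_j,\frac1{n\ln n}\Big\}\Big)^{1/2}+n^{\delta-1/2}\bigg).
$$

In each bound the first term is at most $\sqrt{2d/(n\ln n)}$. Neither the parameters (7) nor the constants depend on $d$. The bounds thus remain informative for feature maps of very high dimension, provided the eigenvalues decay. No eigenvalue gap or lower bound on the eigenvalues is needed.

## 5. Matching Lower Bounds

Let $R_{\mathcal P}(n,d)$ and $R_{\mathcal F}(n,d)$ be the minimax root mean squared errors over all distributions of pairs in the unit ball of $\mathbb R^d$. The next bound is proved in Appendix D.

**Theorem 8 (Lower bound).** *There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$ and $n\ge1$,*
$$
\min\{R_{\mathcal P}(n,d),\,R_{\mathcal F}(n,d)\}\ge c\min\Big\{1,\sqrt{\frac d{n\ln d}}\Big\}.
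$$

**Theorem 9 (Minimax rate).** *Fix $\Gamma\ge1$. For $d\ge d_0$ and $1\le n\le d^\Gamma$, each $R\in\{R_{\mathcal P},R_{\mathcal F}\}$ satisfies*
$$
c\min\Big\{1,\sqrt{\frac d{n\ln d}}\Big\}\le R(n,d)\le C_\Gamma\min\Big\{1,\sqrt{\frac d{n\ln d}}\Big\}.
$$

**Proof.** The lower bound is Theorem 8. The zero estimator has error at most $4$, which handles $n<\sqrt d$ and the first entry of the minimum. For $n\ge\sqrt d$, apply Theorems 6 and 7 with $\delta=1/(4\Gamma)$. Then $\ln n\ge\frac12\ln d$ and $n^{\delta-1/2}\le d^{1/4}/\sqrt n\le C\sqrt{d/(n\ln d)}$. $\blacksquare$

For any error $\varepsilon$ between a fixed negative power of $d$ and a small constant, the sample complexity of both problems is therefore
$$
\Theta\Big(\frac{d}{\varepsilon^2\ln d}\Big).
$$
The lower bound uses only diagonal covariances. Unknown eigenvectors and noncommuting covariances thus cost at most a constant factor.

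## 6. Estimation Algorithm

Table 1 summarizes the procedure.

**Table 1.** The distance estimation algorithm.

| Step | Operation |
|---|---|
| **Input** | $n$ two-view examples, the case P or F, and $\delta$. |
| 1 | Form the $m$ pairs $(a_i,b_i)$ of Section 2 and the parameters (7). |
| 2 | For $j=0,\dots,k$, compute $\hat A_{r_j}$ and $\hat B_{r_j}$. |
| 3 | Evaluate $S(\hat A_{r_j},\hat B_{r_j})$ from (5) and (8). |
| 4 | Combine these values according to (12). |
| **Output** | The estimate obtained from (2). |

The function $\hat\ell_r$ is unchanged when all matrices are restricted to the span of the vectors $a_i,b_i$. Step 3 therefore needs only their inner products, and works with matrices of order at most $4m$.

The two integrals can be evaluated in polynomial time. We have $|\hat\Psi_r|\le4/\kappa$ on the line of integration, so by (9) the integral in $y$ may be truncated at a polynomial in $n$. The symmetrized integrand in (5) is $O(t^{-2})$ with a constant polynomial in $n$ and $|s|$, so the same is true for $t$. On the remaining rectangle, (4) bounds the first derivatives of the integrand by a polynomial in $n$. A Riemann sum with polynomially many nodes then computes $\hat\Phi$ to within $1/n$.

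## 7. Conclusion

We have found the minimax rate for estimating the squared Procrustes and Fréchet distances between arbitrary bounded representations, for all sample sizes polynomial in the dimension. Two representations can be compared from fewer examples than they have dimensions. The argument rests on distribution dependent prior precisions, which whiten the sampling error in the analysis and never have to be known to the estimator.

Two limitations remain. When $n$ is superpolynomial in $d$, the lower bound still holds, but our upper bounds do not match it. Also, the constants in (7) are very large because they were chosen for short proofs, and we report no experiments. Choosing the order and the two scales from the data is the natural next step towards a practical estimator.

## Appendix A. Proof of Theorem 4

**Whitening by the prior.** We first show that, for $\rho\ge\zeta$ and $m/4\le r\le m$,
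$$
\Big(\mathbb E\big\|(I+A/\rho^2)^{-1/2}(\hat A_r-A)(I+A/\rho^2)^{-1/2}\big\|^q\Big)^{1/q}\le\zeta\rho . \tag{13}
$$
The argument follows Rudelson (1999). It uses the noncommutative Khintchine inequality (Buchholz, 2001): for symmetric matrices $H_i$, independent uniform signs $\xi_i$ and even $q$,
$$
\mathbb E\operatorname{tr}\Big(\sum_i\xi_iH_i\Big)^q\le q^{q/2}\operatorname{tr}\Big(\sum_iH_i^2\Big)^{q/2}.
$$

Put $z_i=(\rho^2I+A)^{-1/2}a_i$, $T=r^{-1}\sum_{i\le r}z_iz_i^\top$, $\Delta=T-\mathbb ET$ and $\chi=(\mathbb E\|\Delta\|^q)^{1/q}$. We have $\|z_i\|^2\le\rho^{-2}\le m$ and $\mathbb ET\preceq I$. Consequently $\operatorname{tr}T^{q/2}\le m(1+\|\Delta\|)^{q/2}$. Symmetrization and the Khintchine inequality give
$$
\chi\le\frac2\rho\sqrt{\frac qr}\,\big(\mathbb E\operatorname{tr}T^{q/2}\big)^{1/q}\le\frac{2e}\rho\sqrt{\frac qr}\sqrt{1+\chi}\le\frac\zeta{2\rho}\sqrt{1+\chi}.
$$
Since $\zeta/\rho\le1$, this implies $\chi\le\zeta/\rho$. The matrix in (13) is $\rho^2\Delta$, so (13) follows. The same proof applies to $B$, $A'$ and $B'$.

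Now fix $s$ with $\operatorname{Re}s=\kappa$, and fix a real $t$. The empirical version of $Z$ is $Z+V$, where
$$
V=\frac{\hat A_r'-A'}{s_1}+\frac{\hat B_r'-B'}{s_2}.
$$
Put $\eta=\|G^{-1/2}VG^{-1/2}\|$. The matrix $G$ dominates both $\kappa(I+A'/|s_1|^2)$ and $\kappa(I+B'/|s_2|^2)$. Applying (13) with $\rho=|s_1|$ and $\rho=|s_2|$, which are at least $\kappa\ge\zeta$, gives
$$
(\mathbb E\eta^q)^{1/q}\le2\zeta/\kappa . \tag{14}
$$

**Expansion of the logarithmic determinant.** For $\theta\in[0,1]$, the matrix $Z_\theta=Z+\theta V$ is again of the form considered in Section 3. Iterating the resolvent identity in $\hat\ell_r-\ell=\int_0^1\operatorname{tr}(Z_\theta^{-1}V)\,d\theta$, we get
$$
\hat\ell_r-\ell=\sum_{l=1}^{k+1}\frac{(-1)^{l-1}}l\operatorname{tr}(Z^{-1}V)^l+E_r,\qquad
E_r=\int_0^1(-\theta)^{k+1}\operatorname{tr}\big[(Z^{-1}V)^{k+1}Z_\theta^{-1}V\big]d\theta .
$$

The matrix $V$ is an average of $r$ independent, identically distributed, centered matrices. Expand $\mathbb E\operatorname{tr}(Z^{-1}V)^l$, and group the terms by the partition of the $l$ positions according to equal sample indices. A partition with a singleton block contributes zero. Any other partition has $h\le l/2$ blocks, and contributes $r^{-l}\,r(r-1)\cdots(r-h+1)$ times a number independent of $r$.

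For $l\le k+1$ the expectation is therefore a linear combination of $r^{-1},\dots,r^{-k}$. By (11),
$$
\sum_jc_j\,\mathbb E\hat\ell_{r_j}(s,t)-\ell(s,t)=\sum_jc_j\,\mathbb EE_{r_j}(s,t). \tag{15}
$$

**The remainder.** Put $\tau=1/|s_1|+1/|s_2|\le2/\kappa$, so that $\|V\|\le\tau$ and $\|V\|_*\le2\tau$. Let $w(t)$ be the supremum of $\tau\|Z(s,t;A,B)^{-1}\|$ over all positive semidefinite $A,B$ of trace at most one. By (4),
$$
\|(Z^{-1}V)^{k-1}Z^{-1}\|\le\eta^{k-1}/\kappa .
$$
Writing $(Z^{-1}V)^{k+1}=Z^{-1}V\cdot(Z^{-1}V)^{k-1}Z^{-1}\cdot V$, we obtain
$$
|E_r|\le4\kappa^{-2}w(t)^2\eta^{k-1}.
$$

In case P we have $w\le\tau/\kappa$ and $\int_{\mathbb R}|s\pm it|^{-2}dt=\pi/\kappa$. Hence $\int w^2dt\le4\pi\kappa^{-3}$.

In case F we have $\tau=2/|s|$. Use $\|Z^{-1}\|\le1/\kappa$ for $|t|\le2(|s|+1/|s|)$, and $\|Z^{-1}\|\le2/|t|$ otherwise. Since $|s|\ge\kappa$ and $\kappa\le1$, this gives $\int w^2dt\le C\kappa^{-5}$.

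As $k-1\le q$, inequality (14) now yields, in both cases,
$$
\int_{\mathbb R}\mathbb E|E_r|\,dt\le C\kappa^{-7}(2\zeta/\kappa)^{k-1}.
$$
Integrating (15) as in (5) and using $\sum_j|c_j|\le(4e)^k$ proves the theorem. $\blacksquare$

## Appendix B. Proof of Theorem 5

Let $\hat\Psi^{(i)}_r$ and $\hat\ell^{(i)}_r$ be computed with $(a_i,b_i)$ replaced by $(0,0)$. The Efron–Stein inequality bounds the variance by $\sum_{i\le r}\mathbb E|\hat\Psi_r-\hat\Psi_r^{(i)}|^2$.

In this appendix, let $Z_\theta$ be the matrix $Z$ in which the $i$th pair has weight $\theta/r$ and all other pairs have weight $1/r$. In case F write $a_i'=(a_i,0)$ and $b_i'=(0,b_i)$. In case P write $a_i'=a_i$ and $b_i'=b_i$. Then
$$
\hat\ell_r-\hat\ell_r^{(i)}=\frac1r\int_0^1\Big(\frac{a_i'^\top Z_\theta^{-1}a_i'}{s_1}+\frac{b_i'^\top Z_\theta^{-1}b_i'}{s_2}\Big)d\theta . \tag{16}
$$

**Case P.** Split $Z_\theta^{-1}$ into $I/s$ and a remainder. Since $\int_0^\infty2s/(s^2+t^2)\,dt=\pi$, the term $I/s$ contributes at most $2/(r\kappa)$ to $|\hat\Psi_r-\hat\Psi_r^{(i)}|$. With $\tau$ as in Appendix A, (4) and the resolvent identity give
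$$
\|Z_\theta^{-1}-I/s\|\le\min\{2/\kappa,\ \tau/\kappa^2\}.
$$
For $s=\kappa+iy$ we have $\tau\le2/\min_\pm\sqrt{\kappa^2+(y\pm t)^2}$. The remainder therefore contributes at most
$$
\frac1{\pi r}\int_{\mathbb R}\tau\min\Big\{\frac2\kappa,\frac\tau{\kappa^2}\Big\}dt
\le\frac C{r\kappa}\int_0^\infty\min\Big\{\frac1\kappa,\frac1u,\frac1{\kappa u^2}\Big\}du
\le\frac{C\ln m}{r\kappa}.
$$
The variance is at most $C\ln^2m/(r\kappa^2)\le C\ln m$.

**Case F.** Put $\rho=|s|$, $X=\rho I+\hat A_r/\rho$ and $Y=\rho I+\hat B_r/\rho$. For fixed $t$ and $\theta$, consider
$$
f(s)=a_i'^\top Z_\theta(s,t)^{-1}a_i' .
$$
Inversion preserves positivity of the Hermitian part, and $Z_\theta$ is real for real $s$. Thus Theorem 1 applies to $f$, and (3) gives $|f(s)|\le(\rho/\kappa)f(\rho)$.

At the real point $\rho$, the upper left block of $Z_\theta^{-1}$ is $(X_\theta+t^2Y_\theta^{-1})^{-1}$, where $X_\theta$ and $Y_\theta$ are the reweighted versions of $X$ and $Y$. We have $Y_\theta\preceq Y$. We also have $X_\theta\succeq X/2$, because $r\rho^2\ge2$. Hence
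$$
f(\rho)\le2a_i^\top(X+t^2Y^{-1})^{-1}a_i .
$$
Define
$$
M=\frac1\pi\int_{\mathbb R}(X+t^2Y^{-1})^{-1}dt=Y^{1/2}(Y^{1/2}XY^{1/2})^{-1/2}Y^{1/2},
$$
which satisfies $MXM=Y$. The first term of (16) then contributes at most $2a_i^\top Ma_i/(r\kappa)$ to $|\hat\Psi_r-\hat\Psi_r^{(i)}|$.

The matrix $M\hat A_rM$ has rank at most $r$ and is dominated by $\rho MXM=\rho^2I+\hat B_r$. Its trace is therefore at most $r\rho^2+1\le2r\rho^2$. Since $(a_i^\top Ma_i)^2\le\|Ma_i\|^2$, we obtain
$$
\sum_{i\le r}\Big(\frac{2a_i^\top Ma_i}{r\kappa}\Big)^2\le\frac4{r\kappa^2}\operatorname{tr}(M\hat A_rM)\le\frac{8\rho^2}{\kappa^2}.
$$
The second term of (16) is handled by exchanging the two views. The variance is thus at most $32\rho^2/\kappa^2$. $\blacksquare$

## Appendix C. Proof of Theorems 6 and 7

If $k<4$ or $\kappa>1$, then $n$ is bounded in terms of $\delta$, and the claims hold for a large enough $C_\delta$. Otherwise $k-1\ge(\delta/8)\ln m$, and (7) gives
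$$
(4e^2)^k\le m^{0.85\delta},\qquad(2\zeta/\kappa)^{k-1}\le m^{-5},\qquad\kappa^{-6}\le m^3,\qquad\sigma\le\frac{C_\delta}{\sqrt{n\ln n}} .
$$

The bound $|\hat\Psi_r|\le4/\kappa$ justifies exchanging expectations with the integral in (8). By (9), we have $\int|K(\kappa+iy)|\,dy\le Ce^k\kappa$. Theorem 4 then gives
$$
|\mathbb E\hat\Phi-S(A,B)|\le C(4e^2)^k\kappa^{-6}(2\zeta/\kappa)^{k-1}\le C/m .
$$
Minkowski's inequality, (9), (11) and Theorem 5 give
$$
\sqrt{\operatorname{Var}\hat\Phi}\le C(4e^2)^k\sqrt{\ln m}\int_{\mathbb R}\Big(\frac\kappa{|\kappa+iy|}\Big)^3dy\le Cm^{0.85\delta}\kappa\sqrt{\ln m}\le C_\delta\,n^{\delta-1/2}.
$$
Together with (10), these inequalities show that
$$
\big(\mathbb E(\hat\Phi-\Phi)^2\big)^{1/2}\le2\epsilon(\sigma)+C_\delta\,n^{\delta-1/2}.
$$

The trace term in (2) is estimated by an average of bounded variables. The mean term is a $4$-Lipschitz function of an average of vectors of norm at most $2$. Each has root mean squared error at most $C/\sqrt n$. Substituting the bound on $\sigma$ into the two definitions of $\epsilon$ finishes the proof. $\blacksquare$

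## Appendix D. Proof of Theorem 8

We use two priors and Poisson sampling, following the scheme of Lepski et al. (1999) and Jiao et al. (2018).

**The priors.** Let $g$ be the probability density proportional to $(\sin(y/6)/y)^6$. It has a finite fourth moment. It extends to an entire function satisfying
$$
|g(y+iu)|\le Ce^{|u|}/(1+y^2). \tag{17}
$$
Its Fourier transform $\hat g$ is a multiple of a sixfold convolution of uniform densities. Thus $\hat g$ is nonnegative and supported on $[-1,1]$.

It follows that $g_\pm(y)=g(y)(1\pm\cos2y)$ are symmetric probability densities with the same second moment. Using $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi y)\xi^{-2}d\xi$, we find
$$
\gamma:=\mathbb E_-|Y|-\mathbb E_+|Y|=\frac1\pi\int_{\mathbb R}\frac{\hat g(\xi+2)+\hat g(\xi-2)}{\xi^2}\,d\xi>0 .
$$

For a small absolute constant $\varepsilon_0$, put
$$
N=100n,\qquad h^2=\min\Big\{\frac1{16N\ln d},\frac{\varepsilon_0^2}d\Big\},\qquad\varepsilon=h\sqrt d .
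$$
Draw $Y_1,\dots,Y_d$ independently from $g_+$, or independently from $g_-$. Set $p_j=(v+hY_j)^2$, and define a finite measure $\Lambda$ as follows.

* For $\mathcal P$, take $v=1/(2\sqrt d)$. Split mass $p_j$ equally between $\pm(e_j,e_j)$, and mass $v^2$ equally between $\pm(e_j,-e_j)$.
* For $\mathcal F$, take $v=0$. The measure concerns the first view only, and splits mass $p_j$ equally between $\pm e_j$. The second view is independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$.

In each case add a deterministic mass at the origin, so that the total mass $W$ has mean one. This is possible for small $\varepsilon_0$, and the added mass is the same for both priors. The data are drawn from $\Lambda/W$.

**Separation.** Direct computation gives
$$
\mathcal P=\frac4W\sum_j\min\{p_j,v^2\},\qquad
\mathcal F=1+\frac1W\sum_jp_j-\frac{2\varepsilon}{d\sqrt W}\sum_j|Y_j| .
$$
We have $\operatorname{Var}W\le C\varepsilon^2/d$. We also have $\min\{p_j,v^2\}=v^2+2vh\min\{Y_j,0\}+O(h^2Y_j^2)$. By Chebyshev's inequality, with probability at least $0.95$ under either prior, $W\ge1/2$ and the relevant distance equals
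$$
1-2\varepsilon\,\mathbb E_\pm|Y|+O\big(\varepsilon^2+\varepsilon/\sqrt d\big). \tag{18}
$$
Choose $\varepsilon_0$ and $d_0$ so that the error term is at most $\gamma\varepsilon/2$. The two centers in (18) are $2\gamma\varepsilon$ apart.

**Indistinguishability.** Consider a Poisson process with intensity $N\Lambda$. It depends on the $Y_j$ only through $d$ independent counts with means $Np_j$. Write
$$
\pi_l(y)=e^{-N(v+hy)^2}\big(N(v+hy)^2\big)^l/\,l! .
$$
The total variation distance between the two laws of one count is at most
$$
\sum_{l\ge0}\Big|\int g(y)e^{2iy}\pi_l(y)\,dy\Big| .
$$
Shift each integral from $y$ to $y+iu$, where $u>0$. We have $\sum_l|\pi_l(y+iu)|=e^{2Nh^2u^2}$. By (17), the shift is valid and the distance is at most $Ce^{-u+2Nh^2u^2}$.

Taking $u=1/(4Nh^2)$ gives the bound $Ce^{-1/(8Nh^2)}\le Cd^{-2}$. The two laws of the whole process are therefore within $C/d<1/2$ in total variation, once $d_0$ is large enough.

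**The test.** Suppose that some estimator has root mean squared error at most $\gamma\varepsilon/10$ for every distribution. When $W\ge1/2$, the process has at least $n$ points with probability at least $0.97$. Put the points in random order. Given $\Lambda$ and their number, the first $n$ are independent draws from $\Lambda/W$.

Apply the estimator to these points, generating the second view independently in the Fréchet case. Report the prior whose center in (18) is nearer to the estimate. Under either prior, this test errs with probability at most $0.05+0.03+0.04<1/4$. That contradicts the total variation bound. Hence both minimax errors are at least
$$
\frac{\gamma\varepsilon}{10}\ge c\min\Big\{1,\sqrt{\frac d{n\ln d}}\Big\}. \qquad\blacksquare
$$
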